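\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand\R{{\mathbb R}}
\newcommand\PP{{\mathbb P}}
\newcommand\EE{{\mathbb E}}
\newcommand\cA{{\mathcal A}}
\newcommand\cD{{\mathcal D}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cR{{\mathcal R}}
\newcommand\cU{{\mathcal U}}
\newcommand\cW{{\mathcal W}}
\newcommand\bA{{\mathbf A}}
\newcommand\bB{{\mathbf B}}
\newcommand\bH{{\mathbf H}}
\newcommand\bM{{\mathbf M}}
\newcommand\Id{{\mathbf I}}
\newcommand\me{{\mathbf e}}
\newcommand\mx{{\mathbf x}}
\newcommand\vf{{\mathsf f}}
\newcommand\vu{{\mathsf u}}
\newcommand\vv{{\mathsf v}}
\newcommand\vp{{\mathsf p}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\Sym{\mathrm{Sym}}
\newcommand\varg{\mathrm{VaR}_\gamma}
\newcommand\cvarg{\mathrm{CVaR}_\gamma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
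\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal design beyond convex risk:\\ necessary conditions for the value-at-risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal arrangement of two conducting materials under random loads. Alphonse, Kun\v{s}tek and Vrdoljak obtained stationarity conditions for convex risk measures and left open the value-at-risk (VaR) and probability maximization. We extend their theorem to all locally Lipschitz risk measures and to these two problems, for which the multiplier is a probability measure on a level set of the optimal cost. On a compact scenario space, such a multiplier exists for every law. For Gaussian loads, with finitely or infinitely many modes, it is the conditional law on the level set whenever the cost is a nonconstant quadratic, definite or not. The same holds for polynomial costs of higher degree if the field has full support. No constraint qualification is imposed. Examples show that, for other costs, the multiplier may have to carry additional mass on critical scenarios, or may not exist.
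\end{abstract}

\section{Introduction}

When a composite body is subject to random loads, the performance of a layout is a random variable, and the designer has to decide how such variables are ranked. The homogenization method \cite{MT,A} was combined with the expected value in \cite{BM,V}. Building on the work of Kouri and Surowiec \cite{KS}, Alphonse, Kun\v{s}tek and Vrdoljak \cite{AKV} treated convex risk measures. Their main result \cite[Theorem 3.6]{AKV} says that an optimal design is stationary for one weighted average of the cost over the scenarios. This leads to pointwise conditions and to an optimality criteria algorithm.

Reliability requirements, however, are usually expressed through quantiles and probabilities. These are neither convex nor locally Lipschitz on $L^1$, and their treatment is left open in \cite[Remark 1.2]{AKV}. The purpose of this paper is to remove convexity from the stationarity theorem and to cover these criteria.

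We first describe the setting. Let $\Omega\subset\R^d$ be open and bounded, let $0<\alpha<\beta$, and let $(S,\mathcal F,\PP)$ be a probability space. A relaxed design consists of the local fraction $\theta$ of the material $\alpha$ and an effective conductivity $\bA$. It belongs to the nonconvex set
\[
\cA=\{a=(\theta,\bA)\in\cU:\ 0\le\theta\le1,\ \bA\in K(\theta)\text{ a.e.}\},
\]
where $\cU=L^\infty(\Omega)\times L^\infty(\Omega;\Sym_d)$ and $K$ is recalled in \eqref{eq:K}. For loads $\vf=(f_1,\dots,f_m)$, the state $\vu=(u_1,\dots,u_m)$ solves
\begin{equation}\label{eq:state}
-\operatorname{div}(\bA\nabla u_i)=f_i(s),\qquad u_i\in H^1_0(\Omega),\qquad i=1,\dots,m,
\end{equation}
and the cost in the scenario $s\in S$ is
\[
\cJ(a)(s)=\int_\Omega\bigl(\theta\,g_\alpha(s,\mx,\vu)+(1-\theta)\,g_\beta(s,\mx,\vu)\bigr)\dd\mx .
\]
Given a risk measure $\cR$, a regularizer $\varrho$ and a threshold $c$, we study
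\begin{equation}\label{eq:P}
\min_{a\in\cA}\ \cR[\cJ(a)]+\varrho(\theta)\tag{P}
\end{equation}
and
\begin{equation}\label{eq:Pc}
\max_{a\in\cA}\ \PP(\cJ(a)\le c).\tag{P$_c$}
\end{equation}
Our main interest is in the \emph{value-at-risk} at level $\gamma\in(0,1)$,
\[
\varg[X]=\min\{r:\PP(X\le r)\ge1-\gamma\}.
\]

Let $X$ be the cost of a locally optimal design. We look for a \emph{multiplier}, that is, a measure on $S$ such that the design is stationary for the cost averaged against this measure. Our results are as follows.
\begin{enumerate}[label=(\alph*)]
\item A multiplier exists for every locally Lipschitz $\cR$ on $L^1(S)$ (Theorem~\ref{thm:lip}). This contains \cite[Theorem 3.6]{AKV}. Every multiplier yields a pointwise maximum principle, which implies the conditions of \cite[Theorem 3.7]{AKV} (Theorem~\ref{thm:point}).
\item For $\cR=\varg$ with $c=\varg[X]$, and for \eqref{eq:Pc}, there is a probability multiplier on $\{X=c\}$ under a compactness condition (Theorem~\ref{thm:compact}). The data must be continuous in $s$, but their nonlinearity and the law $\PP$ are arbitrary. For smooth finite-dimensional data, the multiplier is a multiple of the weighted surface measure wherever $\nabla X\ne0$.
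\item For Gaussian loads, the multiplier is the conditional law given $X=c$, provided that $c$ is not an extreme value of $X$ (Theorem~\ref{thm:gauss}). This holds for quadratic, convex and concave costs, and for polynomial costs if the field has full support. The field need not be truncated, and the level set may be unbounded and contain critical points.
\end{enumerate}
Example~\ref{ex:sharp} shows that (c) fails for a cubic cost in one Gaussian variable, and that (b) fails without the compactness condition.

\begin{remark}
Derivatives of probabilities and quantiles are classically given by surface integrals \cite{U} or conditional expectations \cite{GLS,Hong}, under regularity assumptions on the level set or on the laws. In a design problem, such assumptions concern the unknown optimum, and Example~\ref{ex:sharp} shows that they can fail there. The spherical-radial decomposition treats finite-dimensional noise that enters convexly \cite{vAH,HHP} or through nonconvex quadratic forms \cite{vAP}; see \cite{WS} for an infinite-dimensional version of the decomposition. It is applied in \cite{GH,vAGZ} to source controls with constraints that are convex in the noise. We do not use this decomposition. Instead, we analyze only the random variable $X$, and require of its perturbations only continuity and a growth bound.
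\end{remark}

The paper is arranged as follows. Section~\ref{sec:exist} contains the assumptions and the existence of solutions. Section~\ref{sec:nec} derives the multiplier rule and its pointwise form. Section~\ref{sec:var} treats the value-at-risk and \eqref{eq:Pc}, and ends with examples. Some final comments are in Section~\ref{sec:concl}.

\section{Admissible designs and existence of solutions}\label{sec:exist}

Put $\lambda^-_\vartheta=(\vartheta/\alpha+(1-\vartheta)/\beta)^{-1}$ and $\lambda_\vartheta^+=\vartheta\alpha+(1-\vartheta)\beta$. We have $K(0)=\{\beta\Id\}$ and $K(1)=\{\alpha\Id\}$. For $0<\vartheta<1$, $K(\vartheta)$ is the convex set of all $\bB\in\Sym_d$ with
\begin{equation}\label{eq:K}
\begin{gathered}
\lambda^-_\vartheta\Id\le\bB\le\lambda^+_\vartheta\Id,\qquad
\operatorname{tr}(\bB-\alpha\Id)^{-1}\le\frac1{\lambda^-_\vartheta-\alpha}+\frac{d-1}{\lambda^+_\vartheta-\alpha},\\
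\operatorname{tr}(\beta\Id-\bB)^{-1}\le\frac1{\beta-\lambda^-_\vartheta}+\frac{d-1}{\beta-\lambda^+_\vartheta}.
\end{gathered}
\end{equation}
We use two facts from homogenization theory; see \cite{MT} and \cite[Chapters 1--3]{A}.
\begin{enumerate}[label=(H\arabic*)]
\item The set $\cA$ is sequentially compact for weak-$*$ convergence of $\theta$ and $H$-convergence of $\bA$. The latter implies weak convergence of the solutions of \eqref{eq:state}.
\item Given a unit vector $\me$, write matrices in an orthonormal basis whose last vector is $\me$, and set
\[
L\begin{pmatrix}\mathbf C&\mathbf b\\ \mathbf b^\top&\lambda\end{pmatrix}
=\Bigl(\mathbf C-\frac{\mathbf b\otimes\mathbf b}{\lambda},\ \frac{\mathbf b}{\lambda},\ \frac1\lambda\Bigr),\qquad\lambda>0.
\]
Periodic layers normal to $\me$ of two constant conductivities $\bA$ and $\bB$, in proportions $1-t$ and $t$, $H$-converge to $L^{-1}((1-t)L(\bA)+tL(\bB))$ as the period tends to zero.
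\end{enumerate}

Let $V=H^1_0(\Omega;\R^m)$, with the norm $\|\nabla\vu\|_{L^2}$. For $\iota\in\{\alpha,\beta\}$, write $G_\iota(s,\vu)=g_\iota(s,\cdot,\vu(\cdot))$. The following is assumed throughout.

\begin{assumption}\label{ass:data}
The load $\vf\colon S\to V^*$ is measurable. The maps $G_\iota\colon S\times V\to L^1(\Omega)$ are measurable in $s$ and continuously differentiable in $\vu$. There is an integrable $W\colon S\to[1,\infty)$ such that
\[
\|G_\iota(s,\vu)\|_{L^1}+\|\vf(s)\|\,\|G_\iota'(s,\vu)\|\le W(s)\qquad\text{whenever }\|\vu\|\le\|\vf(s)\|/\alpha .
\]
\end{assumption}

After a null set is discarded, this follows from the growth conditions in \cite[Assumptions 2.3 and 3.1]{AKV} by the H\"older and Sobolev inequalities.\footnote{For $d=2$, the Sobolev exponent $q_*$ there has to be read as an arbitrary finite number.} Those conditions also give the continuity hypothesis of the next result, which is a minor variant of \cite[Theorem 2.5]{AKV}.

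\begin{theorem}
Suppose that each $G_\iota(s,\cdot)$ maps weakly convergent sequences to strongly convergent ones. Then \eqref{eq:Pc} has a solution. So does \eqref{eq:P}, if $\varrho$ is weak-$*$ lower semicontinuous and $\cR$ is lower semicontinuous on $L^1(S)$, as is the case for $\varg$.
\end{theorem}
\begin{proof}
Let $a_n\to a$ as in (H1). For each $s$, we have $G_\iota(s,\vu_n(s))\to G_\iota(s,\vu(s))$ in $L^1(\Omega)$, and hence $\cJ(a_n)(s)\to\cJ(a)(s)$. Since $|\cJ(a_n)|\le2W$, the convergence also holds in $L^1(S)$. By the portmanteau theorem, $X\mapsto\PP(X\le r)$ is upper semicontinuous on $L^1(S)$. In particular, the sublevel sets of $\varg$ are closed. Both claims now follow from (H1).
\end{proof}

\section{Necessary conditions of optimality}\label{sec:nec}

From now on we fix $a^*=(\theta^*,\bA^*)\in\cA$, with state $\vu^*$, and put $X=\cJ(a^*)$. Local optimality refers to the norm of $\cU$. We assume that $\varrho$ is Lipschitz near $\theta^*$ in $L^\infty(\Omega)$. Its Clarke subdifferential $\partial\varrho(\theta^*)$ is nonempty, convex and weak-$*$ compact, and its support function is the generalized directional derivative $\varrho^\circ(\theta^*;\cdot)$ \cite[Proposition 2.1.2]{Clarke}.

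The adjoint state $\vp^*(s)\in V$ is defined by
\[
\sum_{i=1}^m\int_\Omega\bA^*\nabla p_i^*\cdot\nabla v_i\dd\mx=\int_\Omega\bigl(\theta^*G'_\alpha(s,\vu^*)\vv+(1-\theta^*)G'_\beta(s,\vu^*)\vv\bigr)\dd\mx
\]
for all $\vv\in V$. Set
\[
\kappa(s)=G_\alpha(s,\vu^*)-G_\beta(s,\vu^*),\qquad \bM(s)=\Sym\sum_{i=1}^m\nabla u_i^*\otimes\nabla p_i^* .
\]
By the Lax--Milgram estimate, $\|\kappa(s)\|_{L^1}+\|\bM(s)\|_{L^1}\le CW(s)$, with $C$ independent of the design. For $v=(\delta\theta,\delta\bA)\in\cU$, let
\[
Y^v(s)=\int_\Omega\bigl(\kappa(s)\,\delta\theta-\bM(s):\delta\bA\bigr)\dd\mx .
\]

\begin{lemma}\label{lem:curve}
Let $(a_t)_{0\le t\le1}\subset\cA$ be a $C^1$ curve in $\cU$ with $a_0=a^*$ and $\dot a_0=v$. Then $\cJ(a_t)=X+tY_t$, where $|Y_t|\le CW$ and $Y_t\to Y^v$ pointwise and in $L^1(S)$ as $t\downarrow0$.
\end{lemma}
\begin{proof}
For fixed $s$, the state is $C^1$ in $t$, with $-\operatorname{div}(\bA_t\nabla\dot u_i)=\operatorname{div}(\dot\bA_t\nabla u_i)$. Test this equation with the adjoint state of $a_t$. The chain rule then shows that $\frac{\mathrm d}{\mathrm dt}\cJ(a_t)(s)$ is given by the formula for $Y^v$, with $a_t$ and $\dot a_t$ in place of $a^*$ and $v$. This derivative is continuous in $t$ and bounded by $CW(s)$, and $Y_t(s)$ is its mean over $[0,t]$.
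\end{proof}

The Bouligand cone $T_\cA(a^*)$ consists of all limits in $\cU$ of $(a_k-a^*)/t_k$, with $a_k\in\cA$ and $t_k\downarrow0$.

\begin{definition}
A signed measure $\pi$ on $S$ with $\int W\dd|\pi|<\infty$ is a \emph{multiplier} if there is $\eta\in\partial\varrho(\theta^*)$ such that
\begin{equation}\label{eq:stat}
\langle\eta,\delta\theta\rangle+\int_SY^v\dd\pi\ge0\qquad\text{for all }v=(\delta\theta,\delta\bA)\in T_\cA(a^*).
\end{equation}
\end{definition}

To obtain one $\pi$ for all directions, we need a convex set of variations. Lamination provides it, because a set that is stable under lamination is convex in suitable coordinates; this idea is due to Tartar and to Francfort and Milton, see \cite{FM}. For a unit vector $\me$, define
\[
D_\me(\bA,\bB)=\bB-\bA-\frac{(\bB-\bA)\me\otimes(\bB-\bA)\me}{\bB\me\cdot\me}
\]
and $\cD_\me=\{(\theta-\theta^*,D_\me(\bA^*,\bA)):(\theta,\bA)\in\cA\}$.

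\begin{lemma}\label{lem:lam}
The set $\cD_\me$ is convex, and each of its elements is the initial velocity of a $C^1$ curve in $\cA$ starting at $a^*$. Moreover, $T_\cA(a^*)$ is the closure of $\R_+\cD_\me$.
\end{lemma}
\begin{proof}
The map $L$ is a smooth diffeomorphism onto an open half-space. For $(\theta,\bA)\in\cA$, put
\[
\theta_t=(1-t)\theta^*+t\theta,\qquad\bA_t=L^{-1}\bigl((1-t)L(\bA^*)+tL(\bA)\bigr).
\]
This curve is smooth in $\cU$. By (H1) and (H2), applied to the values of the two designs at a point, $\bA_t\in K(\theta_t)$ almost everywhere. Differentiating the three blocks at $t=0$ gives
\[
\dot\bA_0=L'(\bA^*)^{-1}\bigl(L(\bA)-L(\bA^*)\bigr)=D_\me(\bA^*,\bA).
\]
The construction applies to any two designs, so $\{(\theta,L(\bA)):(\theta,\bA)\in\cA\}$ is convex. The set $\cD_\me$ is an affine image of this set, and it lies in the closed cone $T_\cA(a^*)$.

Conversely, let $(a_k-a^*)/t_k\to v$, and let $v_k\in\cD_\me$ correspond to $a_k$. Then $v_k=a_k-a^*+O(t_k^2)$, so $v_k/t_k\to v$.
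\end{proof}

We fix $\me$ and write $\cD=\cD_\me$. Call a set $\Pi$ of measures that integrate $W$ \emph{admissible} if it is nonempty and convex, and the functionals $v\mapsto\int Y^v\dd\pi$, $\pi\in\Pi$, form a weak-$*$ compact subset of $\cU^*$.

\begin{lemma}\label{lem:minimax}
An admissible set $\Pi$ contains a multiplier if
\[
\max_{\pi\in\Pi}\int_SY^v\dd\pi+\varrho^\circ(\theta^*;\delta\theta)\ge0\qquad\text{for all }v=(\delta\theta,\delta\bA)\in\cD.
\]
\end{lemma}
\begin{proof}
The functionals on the left of \eqref{eq:stat}, for $\pi\in\Pi$ and $\eta\in\partial\varrho(\theta^*)$, form a convex weak-$*$ compact set $\mathcal C$. Since $\cD$ is convex, the minimax theorem \cite{Fan} gives
\[
\max_{\ell\in\mathcal C}\inf_{v\in\cD}\ell(v)=\inf_{v\in\cD}\max_{\ell\in\mathcal C}\ell(v)\ge0.
\]
A maximizer $\ell$ is nonnegative on $\cD$, and hence on $T_\cA(a^*)$ by Lemma~\ref{lem:lam}.
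\end{proof}

\begin{theorem}\label{thm:lip}
Let $a^*$ be a local solution of \eqref{eq:P}, and let $\cR$ be Lipschitz near $X$ in $L^1(S)$. Then $\nu\PP$ is a multiplier for some $\nu\in\partial\cR(X)\subset L^\infty(S)$.
\end{theorem}
\begin{proof}
For $v\in\cD$, Lemmas~\ref{lem:curve} and~\ref{lem:lam} and optimality give $\cR^\circ(X;Y^v)+\varrho^\circ(\theta^*;\delta\theta)\ge0$. Apply Lemma~\ref{lem:minimax} to $\Pi=\{\nu\PP:\nu\in\partial\cR(X)\}$.
\end{proof}

A finite, convex and lower semicontinuous $\cR$ is locally Lipschitz, and $\langle\eta,\delta\theta\rangle\le\varrho'(\theta^*)(\delta\theta)$ if $\varrho$ is Clarke regular. Thus \cite[Theorem 3.6]{AKV} is a special case. The proof given there identifies Clarke's normal cone with the polar of the Bouligand cone, which is not automatic for a nonconvex set. The argument above avoids this step.

We turn to pointwise conditions. Let $F(\vartheta,\bM)=\max_{\bB\in K(\vartheta)}\bB:\bM$. This function is differentiable in $\vartheta\in[0,1]$ \cite[Theorem 3.2.14]{A}. Deterministic conditions of the type \eqref{eq:pmp} can be found in \cite{LY,Wa} and in the work of Raitums discussed in \cite{Wa}.

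\begin{theorem}\label{thm:point}
Let $\varrho(\theta)=\int_\Omega h(\theta)\dd\mx$ with $h\in C^1(\R)$, and let $\pi$ be any multiplier. Put
\[
\kappa^*=\int_S\kappa\dd\pi+h'(\theta^*),\qquad\bM^*=\int_S\bM\dd\pi,\qquad Q=\kappa^*-\frac{\partial F}{\partial\vartheta}(\theta^*,\bM^*).
\]
Then, almost everywhere in $\Omega$,
\begin{equation}\label{eq:pmp}
\kappa^*(\vartheta-\theta^*)\ge\bM^*:D_\me(\bA^*,\bB)\quad\text{for all }\vartheta\in[0,1],\ \bB\in K(\vartheta),\ |\me|=1.
\end{equation}
Consequently, $\bA^*:\bM^*=F(\theta^*,\bM^*)$, $\theta^*=0$ where $Q>0$, and $\theta^*=1$ where $Q<0$.
\end{theorem}
\begin{proof}
Consider the design equal to $(\vartheta,\bB)$ on an arbitrary measurable set and to $a^*$ elsewhere. Inserting the corresponding element of $\cD_\me$ in \eqref{eq:stat} gives \eqref{eq:pmp} almost everywhere for this $(\vartheta,\bB,\me)$. A countable dense set of such triples and continuity give \eqref{eq:pmp} in full.

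Fix a point where \eqref{eq:pmp} holds. The remaining claims follow once we show, for small $\delta=\vartheta-\theta^*$, that
\begin{equation}\label{eq:super}
\bM^*:(\bB-\bA^*)\le\kappa^*\delta+C\delta^2\qquad\text{for all }\bB\in K(\vartheta).
\end{equation}
If $d=1$ or $\theta^*\in\{0,1\}$, then $\lambda^-_{\theta^*}=\lambda^+_{\theta^*}$. Hence $|\bB-\bA^*|\le C|\delta|$, and \eqref{eq:super} follows from \eqref{eq:pmp}.

Otherwise, note that \eqref{eq:pmp} implies $\bM^*:\bH\le\kappa^*\delta'$ whenever $\bA^*+t\bH\in K(\theta^*+t\delta')$ for all small $t>0$. This settles $\delta=0$, since $K(\theta^*)$ is convex. Write \eqref{eq:K} as four inequalities $k_j(\bB)\le c_j(\vartheta)$, with $k_j$ convex on $\{\alpha\Id<\bB<\beta\Id\}$ and $c_j$ smooth. By strict convexity of $1/x$, the matrix $\bB_0=d^{-1}(\lambda^-_{\theta^*}+(d-1)\lambda^+_{\theta^*})\Id$ satisfies $k_j(\bB_0)\le c_j(\theta^*)-r_0$ for some $r_0>0$. For small $\delta\neq0$, put
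\[
\varepsilon=C_0\delta^2,\qquad\bH=(1-\varepsilon)(\bB-\bA^*)+\varepsilon(\bB_0-\bA^*).
\]
By convexity,
\[
k_j(\bA^*+t\bH)\le c_j(\theta^*)+t\bigl[(1-\varepsilon)(c_j(\vartheta)-c_j(\theta^*))-\varepsilon r_0\bigr].
\]
For a large fixed $C_0$, the bracket is less than $(1-\varepsilon)c_j'(\theta^*)\delta$. We may therefore take $\delta'=(1-\varepsilon)\delta$, which gives \eqref{eq:super}.
\end{proof}

\section{The value-at-risk via level measures}\label{sec:var}

Multipliers will now be concentrated on the level set $\Sigma=\{X=c\}$, which usually has probability zero. We therefore assume the following throughout this section.

\begin{assumption}\label{ass:cont}
The space $S$ is Polish and $\PP$ is a Borel measure. The maps $\vf$ and $W$ are continuous on $S$, and $G_\iota$ and $G'_\iota$ are continuous on $S\times V$.
\end{assumption}

Then $X$ is continuous. We call $(Y_t)_{0<t\le1}$ a \emph{perturbation with limit $Y$} if the $Y_t$ are continuous, $|Y_t|\le CW$, and $Y_t\to Y$ uniformly on compact sets. The family in Lemma~\ref{lem:curve} is a perturbation, since the derivative in its proof is now jointly continuous in $(t,s)$.

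We treat two situations together.
\begin{itemize}
\item[(V)] $a^*$ is a local solution of \eqref{eq:P} with $\cR=\varg$, and $c=\varg[X]$.
\item[(M)] $a^*$ is a local solution of \eqref{eq:Pc}, $\varrho=0$, and
\begin{equation}\label{eq:gap}
\PP(c<X<c+\varepsilon)>0\qquad\text{for all }\varepsilon>0.
\end{equation}
\end{itemize}
Condition \eqref{eq:gap} excludes, for instance, a finite $S$, where the probability is typically locally constant. It is automatic if $S$ is connected, $\PP$ has full support and $0<\PP(X\le c)<1$.

\begin{lemma}\label{lem:descent}
Let $\Pi$ be an admissible set of probability measures. Suppose that every perturbation with $\sup_{\pi\in\Pi}\int Y\dd\pi<0$ satisfies
\begin{equation}\label{eq:descent}
\PP(X+tY_t\le c)\ge\PP(X\le c)\qquad\text{for all small }t>0,
\end{equation}
with strict inequality if \eqref{eq:gap} holds. Then, under (V) or (M), $\Pi$ contains a multiplier.
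\end{lemma}
\begin{proof}
Let $v\in\cD$, with curve $a_t$, and put $r_v=\max_{\pi\in\Pi}\int Y^v\dd\pi$. Under (M), $r_v<0$ would contradict optimality. Under (V), let $r>r_v$ and apply \eqref{eq:descent} to $Y_t-r$. This gives $\PP(\cJ(a_t)\le c+tr)\ge1-\gamma$, that is, $\varg[\cJ(a_t)]\le c+tr$. By optimality, $r+\varrho^\circ(\theta^*;\delta\theta)\ge0$. In both cases Lemma~\ref{lem:minimax} applies.
\end{proof}

To verify \eqref{eq:descent}, we look at thin layers around $\Sigma$. Below, $\omega(t)$ is either $t$ or $t\log(e+1/t)$. The second scale is needed at saddle points. In both cases $\omega$ is increasing, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

\begin{definition}
A finite measure $\sigma$ is a \emph{level measure} of a finite Borel measure $\mu$ if, for one of these scales,
\begin{gather}
\omega(t)^{-1}\,1_{\{r_1t<X-c\le r_2t\}}\,\mu\to(r_2-r_1)\,\sigma\quad\text{as }t\downarrow0,\text{ for all }r_1<r_2,\label{eq:L1}\\
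\int_{\{|X-c|\le t\}}W^2\dd\mu\le C\omega(t)\quad\text{for all }t>0.\label{eq:L2}
\end{gather}
The convergence is weak, that is, against bounded continuous functions.
\end{definition}

Testing with $\min(1,|X-c|)$ and $\min(k,W^2)$ shows that $\sigma$ is concentrated on $\Sigma$ and integrates $W^2$. Also, $\mu(\Sigma)=0$.

\begin{lemma}\label{lem:level}
If $\sigma$ is a level measure of $\mu$, then every perturbation satisfies
\[
\lim_{t\downarrow0}\frac{\mu(X+tY_t\le c)-\mu(X\le c)}{\omega(t)}=-\int_SY\dd\sigma .
\]
\end{lemma}
\begin{proof}
Let $|Y_t|\le C_1W$ with $C_1\ge1$, and put $z=(X-c)/t$. The numerator is the integral of $1_{\{z\le-Y_t\}}-1_{\{z\le0\}}$, which vanishes unless $|z|\le C_1W$. For $R\ge1$, split $\{W>R\}$ into the sets $\{2^jR<W\le2^{j+1}R\}$. By \eqref{eq:L2},
\begin{equation}\label{eq:tail}
\mu(|z|\le C_1W,\ W>R)\le C\sum_{j\ge0}\frac{\omega(2^{j+1}C_1Rt)}{(2^jR)^2}\le\frac{C'\omega(t)}R .
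\end{equation}
Let $\psi_R=\min(1,(2-W/R)^+)$, and define on $\R\times S$
\[
k_t(z,s)=\psi_R(s)\bigl(1_{\{z\le-Y_t(s)\}}-1_{\{z\le0\}}\bigr),\qquad Y_0=Y.
\]
These functions vanish for $z\notin I=(-3C_1R,3C_1R]$.

Let $\nu_t$ be the image of $\omega(t)^{-1}1_{\{z\in I\}}\mu$ under $s\mapsto(z,s)$, and fix a sequence $t_n\downarrow0$. By \eqref{eq:L1} and Prokhorov's theorem, $(\nu_{t_n})$ is bounded and tight. Approximating continuous functions of $z$ by step functions, we see from \eqref{eq:L1} that its only cluster point is $\nu=1_I\,\mathrm dz\otimes\sigma$.

If $(z_n,s_n)\to(z,s)$ and $z\notin\{0,-Y(s)\}$, then $k_{t_n}(z_n,s_n)\to k_0(z,s)$. The excluded set is $\nu$-null, and $|k_t|\le1$. The extended continuous mapping theorem \cite[Theorem 4.27]{Ka} therefore gives
\[
\int k_{t_n}\dd\nu_{t_n}\to\int k_0\dd\nu=-\int_S\psi_RY\dd\sigma .
\]
Let $R\to\infty$ and use \eqref{eq:tail}.
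\end{proof}

\subsection{Arbitrary laws and costs}

\begin{theorem}\label{thm:compact}
Assume (V) or (M), and suppose that $S_0=\{|X-c|\le\delta W\}$ is compact for some $\delta>0$. Then some probability measure $\pi$ on $\Sigma$ is a multiplier.

Suppose in addition that $S\subset\R^N$. Let $O\subset S$ be an open subset of $\R^N$ on which $\PP$ has a positive continuous density $q$, and on which $X$ is $C^1$ with $\nabla X\ne0$. Then one can take
\begin{equation}\label{eq:split}
\pi=\lambda\sigma+\pi_0,\qquad\sigma=\frac{q}{|\nabla X|}\,\mathcal H^{N-1}\big|_{\Sigma\cap O},
\end{equation}
where $\lambda\ge0$ and $\pi_0\ge0$ is concentrated on $\Sigma_0=\Sigma\setminus O$.
\end{theorem}

The compactness condition holds at every design if $S$ is compact. It also holds if $S=\R^N$, $W\le C(1+|s|^k)$ and $|X|\ge|s|^k/C-C$ for some $k>0$.

\begin{proof}
The argument below, with $O=\emptyset$, also proves the first claim. Under (V) or (M), $c$ lies in the support of the law of $X$. Since $S_0$ is compact and $W\ge1$, the set $\Sigma$ is nonempty and compact.

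Let $\Pi$ be the set of probability measures of the form \eqref{eq:split}, with $\lambda=0$ unless $0<\sigma(O)<\infty$. It is nonempty, because the latter condition holds when $\Sigma_0=\emptyset$. It is convex and weakly compact, hence admissible. We verify the hypothesis of Lemma~\ref{lem:descent}. Let $\max_\Pi\int Y\dd\pi<0$. Then $Y<0$ on $\Sigma_0$, so $\Sigma\cap\{Y\ge0\}$ is a compact subset of $O$.

\emph{The regular part.} If $\Sigma\cap O=\emptyset$, put $\psi=0$. Otherwise $\sigma\ne0$, and we claim that $\int Y\dd\sigma\in[-\infty,0)$. If $\sigma$ is finite, this holds because $\sigma/\sigma(O)\in\Pi$. If $\sigma$ is infinite, it holds because $Y$ is bounded above by a negative constant in a neighbourhood of $\Sigma_0$, and $\sigma$ is finite outside that neighbourhood. Hence there is $\psi\in C_c(O;[0,1])$, equal to $1$ near $\Sigma\cap\{Y\ge0\}$, with $\int\psi Y\dd\sigma<0$.

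For $\varphi\in C_c(O)$, use $X$ as a local coordinate. This shows that the image of $\varphi\PP$ under $X$ has a bounded continuous density, whose value at $c$ is $\int\varphi\dd\sigma$. Thus $\psi\sigma$ is a level measure of $\psi\PP$, with $\omega(t)=t$. By Lemma~\ref{lem:level}, \eqref{eq:descent} holds strictly with $\psi\PP$ in place of $\PP$.

\emph{The remaining part.} The set $S_1=S_0\cap\operatorname{supp}(1-\psi)$ is compact, and $Y<0$ on $S_1\cap\Sigma$. Choose $\varepsilon\in(0,\delta)$ such that $Y\le-2\varepsilon$ on $S_1\cap\{|X-c|\le\varepsilon\}$. For small $t$, we have $Y_t\le-\varepsilon$ on that set. On the rest of $S_1$, and outside $S_0$, the function $X+tY_t-c$ has the sign of $X-c$ for small $t$. Therefore
\[
\{X\le c+\varepsilon t\}\cap\operatorname{supp}(1-\psi)\subset\{X+tY_t\le c\}.
\]
So \eqref{eq:descent} holds for $(1-\psi)\PP$, and it is strict if $\psi=0$ and \eqref{eq:gap} holds. Adding the two parts completes the proof.
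\end{proof}

\subsection{Gaussian loads}

In this subsection $S$ is a separable Hilbert space, of finite or infinite dimension, and $\PP$ is a centred Gaussian measure with injective covariance. Any Gaussian measure takes this form after translation and restriction to its support. We assume that $W(s)\le C(1+\|s\|)^{k_0}$ for some $k_0$.

Let $(e_j)$ be an orthonormal eigenbasis of the covariance, with eigenvalues $\lambda_j>0$, and let $H$ be its linear span. If $H_0\subset H$ is finite-dimensional, a sample of $\PP$ can be written as $s=\zeta+s'$, where $\zeta$ is a nondegenerate Gaussian vector in $H_0$, independent of $s'$. We refer to integration in $\zeta$ for fixed $s'$ as integration along $H_0$.

The next lemma deals with polynomial costs. Its first step is Weyl differencing, as used for characteristic functions in \cite{GPU}. The induction on the degree is in the spirit of \cite{HMP}. It succeeds here because the cost is local in $\mx$, which makes every nonzero contraction an operator of infinite rank.

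\begin{lemma}\label{lem:decay}
Let $n\ge2$, and let $U\colon S\to L^n(\Omega;\R^m)$ be bounded and linear, with dense range. Let $w_*\ne0$ be a bounded measurable field of symmetric $n$-linear forms on $\R^m$, and put
\[
T(s_1,\dots,s_n)=\int_\Omega w_*(Us_1,\dots,Us_n)\dd\mx .
\]
For every $k$ there is $C_k$ such that
\[
\bigl|\EE\,e^{i\tau T(s,\dots,s)+iP(s)}\bigr|\le C_k|\tau|^{-k}
\]
for all $\tau\neq0$ and all real continuous polynomials $P$ of degree less than $n$.
\end{lemma}
\begin{proof}
For $1\le r\le n$, let $E_r$ be the space of $L^{n/(n-r)}$ fields of symmetric $r$-linear forms. For $w\in E_r$ with $r\ge2$, write $w[s]=w(Us,\cdot,\dots,\cdot)\in E_{r-1}$, and write $w[s_1,\dots,s_j]$ for iterated contractions. These operations are bounded by H\"older's inequality. For $w\in E_1$, put
\[
|w|_*^2=\EE\Bigl(\int_\Omega w(Us)\dd\mx\Bigr)^2 .
\]
This defines a continuous norm, since $\PP$ has full support and $U$ has dense range. Let $s_1,s_2,\dots$ be independent samples of $\PP$.

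\emph{Step 1: differencing.} The law of $(s_1+\dots+s_n)/\sqrt n$ is $\PP$. Apply the Cauchy--Schwarz inequality once in each $s_j$, introducing independent copies $\tilde s_j$. This replaces the phase by its $n$-fold difference with steps $(s_j-\tilde s_j)/\sqrt n$, which annihilates $P$. With $c_n=n!\,(2/n)^{n/2}$, we obtain
\begin{align*}
\bigl|\EE\,e^{i\tau T(s,\dots,s)+iP(s)}\bigr|^{2^n}&\le\EE\,e^{ic_n\tau T(s_1,\dots,s_n)}\\
&=\EE\exp\bigl(-\tfrac12c_n^2\tau^2\,|w_*[s_1,\dots,s_{n-1}]|_*^2\bigr).
\end{align*}
It suffices to show that $|w_*[s_1,\dots,s_{n-1}]|_*$ has finite negative moments of all orders.

\emph{Step 2: negative moments.} We prove the following by induction on $r$. If $\cW$ is a nonempty compact subset of a finite-dimensional subspace of $E_r$, and $0\notin\cW$, then
\[
Z_\cW=\min_{w\in\cW}|w[s_1,\dots,s_{r-1}]|_*
\]
has finite negative moments of all orders. For $r=1$, $Z_\cW$ is a positive constant.

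Let $r\ge2$, and fix $k$ and $w_0\in\cW$. The operator $\vv\mapsto w_0(\vv,\cdot,\dots,\cdot)$ from $L^n$ to $E_{r-1}$ is nonzero and commutes with multiplication by characteristic functions. As Lebesgue measure has no atoms, this operator has infinite rank. Since $UH$ is dense in $L^n$, the map $\xi\mapsto w_0[\xi]$ is injective on some $k$-dimensional subspace $H_0\subset H$. For a small compact neighbourhood $\cW_0$ of $w_0$ in $\cW$, the induction hypothesis therefore applies to
\[
\cW'=\{w[\xi]:w\in\cW_0,\ \xi\in H_0,\ \|\xi\|=1\}\subset E_{r-1}.
\]
Form $Z_{\cW'}$ with the samples $s_2,\dots,s_{r-1}$, and write $s_1=\zeta+s'$ with $\zeta\in H_0$. Fix $w\in\cW_0$ and all variables except $\zeta$. The set of $\zeta$ with $|w[s_1,\dots,s_{r-1}]|_*\le\varepsilon$ has diameter at most $2\varepsilon/Z_{\cW'}$. Since $\zeta$ has a bounded density,
\[
\PP\bigl(|w[s_1,\dots,s_{r-1}]|_*\le\varepsilon\bigr)\le C\varepsilon^k\,\EE Z_{\cW'}^{-k}\le C'\varepsilon^k .
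\]
By compactness, the last bound holds uniformly in $w\in\cW$.

The function $w\mapsto|w[s_1,\dots,s_{r-1}]|_*$ has Lipschitz constant $\Lambda=C\prod_j\|s_j\|$, which has finite moments of all orders. Take an $\varepsilon^2$-net of $\cW$ with $O(\varepsilon^{-2D})$ points, where $D=\dim\operatorname{span}\cW$. If $Z_\cW\le\varepsilon$ and $\Lambda\le1/\varepsilon$, the function is at most $2\varepsilon$ at some point of the net. Hence
\[
\PP(Z_\cW\le\varepsilon)\le\PP(\Lambda>1/\varepsilon)+C_k\varepsilon^{k-2D}.
\]
Since $k$ is arbitrary, the induction is complete.
\end{proof}

\begin{theorem}\label{thm:gauss}
Assume (V) or (M), let $\inf X<c<\sup X$, and suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $X$ is a polynomial in $s$ of degree at most two.
\item The load $\vf$ is affine with dense range in $V^*$. The integrands $g_\alpha,g_\beta$ do not depend on $s$, and are polynomials in $\vu$ with coefficients in $L^\infty(\Omega)$, of degree at most $n_0$, where $V\subset L^{n_0}(\Omega;\R^m)$.
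\item $X$ is $C^1$, and is convex or concave.
\end{enumerate}
Then the conditional laws $\PP(\,\cdot\mid c-t<X\le c+t)$ converge weakly, as $t\downarrow0$, to a probability measure $\PP_c$ on $\Sigma$, and $\PP_c$ is a multiplier. Under (V), every curve as in Lemma~\ref{lem:curve} satisfies
\begin{equation}\label{eq:dvar}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}\varg[\cJ(a_t)]=\int_SY^v\dd\PP_c .
\end{equation}
\end{theorem}
\begin{proof}
In Steps 1--5 we show that $\PP$ has a nonzero level measure.

\emph{Step 1: reduction.} Choose $b_j\ge1$ with $\sum b_j\lambda_j<\infty$, and with $b_j\to\infty$ if $\dim S=\infty$. Put $\Psi(s)=\varepsilon\sum_jb_j\langle s,e_j\rangle^2$, where $\varepsilon>0$ and $4\varepsilon\sup_jb_j\lambda_j\le1$. The sublevel sets of $\Psi$ are compact, and $W^2\le Ce^\Psi$. The normalization $\widetilde\PP$ of $e^\Psi\PP$ is the centred Gaussian measure with eigenvalues $\lambda_j/(1-2\varepsilon b_j\lambda_j)$. Suppose that
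\begin{equation}\label{eq:tilt}
\widetilde\PP(|X-c|\le t)=O(\omega(t))\qquad\text{as }t\downarrow0.
\end{equation}
Then \eqref{eq:L2} holds, and the measures in \eqref{eq:L1} are bounded and tight. To obtain a level measure, it remains to show that their cluster points, divided by $r_2-r_1$, all coincide.

For $\ell\in S$, let $q_\ell$ denote the density, if it exists, of the image of $e^{i\langle\ell,s\rangle}\PP$ under $X$. Suppose that each $q_\ell$ is continuous at $c$, both for $\PP$ and for $\widetilde\PP$. Then \eqref{eq:tilt} holds with $\omega(t)=t$, and all normalized cluster points have the characteristic functional $\ell\mapsto q_\ell(c)$, so they coincide. By Fourier inversion, $q_\ell$ exists and is continuous if
\[
\chi_\ell(\tau)=\EE\,e^{i\tau X+i\langle\ell,s\rangle}
\]
is integrable in $\tau$. The arguments below apply to $\PP$ and $\widetilde\PP$ alike.

\emph{Step 2: case (ii).} We have $\vu^*(s)=\vu^*(0)+Us$, where $U$ has dense range in $V$. Let $n$ be the largest degree with a nonzero coefficient in $\theta^*g_\alpha+(1-\theta^*)g_\beta$. If $n\le2$, we are in case (i). Otherwise, Lemma~\ref{lem:decay} shows that $\chi_\ell$ is integrable.

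\emph{Step 3: case (i).} Write $X(s)=\langle Bs,s\rangle+\langle b,s\rangle+c_0$, with $B$ bounded and self-adjoint.

If $\operatorname{rank}B\ge3$, the quadratic form is nondegenerate on some three-dimensional subspace $H_0$. By density, we can take $H_0\subset H$. For a standard normal variable $\zeta$ and real $x,y$, we have $|\EE e^{i(x\zeta^2+y\zeta)}|\le(1+4x^2)^{-1/4}$. Diagonalizing and integrating along $H_0$ gives $|\chi_\ell(\tau)|\le C(1+|\tau|)^{-3/2}$.

Next let $\operatorname{rank}B\le2$ and $b\notin\operatorname{range}B$. As $\ker B$ has finite codimension, $H\cap\ker B$ is dense in it. So there is $\xi\in H\cap\ker B$ with $\langle b,\xi\rangle=1$, and $X(s+r\xi)=X(s)+r$. Integration along $\R\xi$ shows that $\chi_\ell$ has Gaussian decay.

In the remaining case we complete the square. Since $X$ is not constant, $X-c_1$ equals $\pm z_1^2$, $\pm(z_1^2+z_2^2)$ or $z_1z_2$ for some constant $c_1$, where $z$ is a continuous affine map of $S$ onto $\R$ or $\R^2$. The image of $e^{i\langle\ell,s\rangle}\PP$ under $z$ has a continuous density $\varphi_\ell$, with $|\varphi_\ell(z)|\le Ce^{-|z|^2/C}$. For the definite forms we have $c\ne c_1$, and polar coordinates show that $q_\ell$ is continuous at $c$. For the last form,
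\[
q_\ell(c_1+y)=\int_\R\varphi_\ell(x,y/x)\,\frac{\mathrm dx}{|x|},
\]
which is continuous for $y\ne0$ by dominated convergence.

Only the saddle level $c=c_1$ is left. For fixed $\delta>0$, the ranges $|x|\ge\delta$ and $|x|\le|y|/\delta$ contribute $O(1)$ as $y\to0$; the substitution $x\mapsto y/x$ exchanges them. In between, both arguments of $\varphi_\ell$ are at most $\delta$ in modulus. Hence
\[
q_\ell(c+y)=\bigl(2\varphi_\ell(0)+o(1)\bigr)\log(1/|y|).
\]
Step 1 now applies with $\omega(t)=t\log(e+1/t)$ and with the characteristic functional $\ell\mapsto2\varphi_\ell(0)$. The level measure has mass $2\varphi_0(0)>0$.

\emph{Step 4: case (iii).} Let $X$ be convex. Gaussian measures are log-concave \cite{Bo}, so $r\mapsto\widetilde\PP(X\le r)$ is log-concave. It is positive for $r>\inf X$, hence Lipschitz near $c$. This gives \eqref{eq:tilt} with $\omega(t)=t$. For concave $X$, use $\widetilde\PP(X\ge r)$.

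Since $c$ is not an extreme value, at each point of $\Sigma$ the derivative of $X$ along some $e_j$ is nonzero. Let $\varphi$ be bounded, continuous and supported in a small box around such a point. On each line parallel to $e_j$, change variables to $y=X$. The resulting densities are continuous in $y$ and uniformly bounded. Integrating over the lines shows that the image of $\varphi\PP$ under $X$ has a continuous density. Thus the normalized cluster points agree near each point of $\Sigma$. They are concentrated on $\Sigma$, so they coincide.

\emph{Step 5: positivity for $\omega(t)=t$.} Choose $s_0,\xi\in H$ with $X(s_0)<c<X(s_0+\xi)$. There are $\delta>0$ and a ball $B_0$ around $s_0$ such that $X<c-\delta$ on $B_0$, $X>c+\delta$ on $B_0+\xi$, and $X'$ is bounded on $B_0+[0,1]\xi$. For $t<\delta$ and $s\in B_0$, the set of $r\in[0,1]$ with $|X(s+r\xi)-c|<t$ therefore has length at least $t/C$. By Fubini's theorem,
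\[
\int_0^1\PP\bigl(s\in B_0,\ |X(s+r\xi)-c|<t\bigr)\dd r\ge\PP(B_0)\,t/C .
\]
Since $\xi\in H$, the law of $s+r\xi$ has a density with respect to $\PP$ that is bounded on bounded sets, uniformly in $r\in[0,1]$. Hence $\PP(|X-c|<t)\ge t/C'$, and the level measure is nonzero.

\emph{Step 6: conclusion.} Let $\sigma$ be the level measure. By \eqref{eq:L1}, the conditional laws converge to $\PP_c=\sigma/\sigma(S)$. Lemmas~\ref{lem:level} and~\ref{lem:descent}, with $\Pi=\{\PP_c\}$, show that $\PP_c$ is a multiplier. Under (V), we have $\PP(X\le c)=1-\gamma$, because $\PP(\Sigma)=0$. Lemma~\ref{lem:level}, applied to $Y_t-r$, gives
\[
\PP(\cJ(a_t)\le c+tr)=1-\gamma+\omega(t)\,\sigma(S)\Bigl(r-\int_SY^v\dd\PP_c+o(1)\Bigr).
\]
Taking $r$ on either side of the integral proves \eqref{eq:dvar}.
\end{proof}

\begin{remark}
The hypotheses can be checked on the data. If $\vf$ is affine, (i) holds at every design when the $G_\iota$ are jointly quadratic in $(s,\vu)$. This covers the energy and tracking functionals of \cite[Example 1.1]{AKV}, combined with arbitrary signs. Likewise, (iii) holds when the $g_\iota$ are independent of $s$ and convex in $\vu$.

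In cases (i) and (ii), \emph{every} VaR-optimal design has a probability multiplier on $\Sigma$. Indeed, a nonconstant polynomial has no atoms, as one sees by integrating along a vector of $H$ on which its leading form is nonzero. Then $\inf X<\varg[X]<\sup X$. If $X$ is constant, use $\cvarg[Z]=\min_r(r+\EE(Z-r)^+/\gamma)$. It dominates $\varg$, with equality on constants. So $a^*$ is also locally optimal for $\cvarg$, whose subgradients are probability densities, and Theorem~\ref{thm:lip} applies.
\end{remark}

\subsection{Examples}

\begin{example}
In \cite[Section 4]{AKV}, $\Omega$ is the unit square, $\cJ=-\int_\Omega fu\dd\mx$, and $f$ is a Gaussian field with mean $1$ and exponential covariance. Case (i) of Theorem~\ref{thm:gauss} applies with $S=L^2(\Omega)$, and also to every Karhunen--Lo\`eve truncation. Since $p^*=-u^*$, each VaR-optimal design satisfies Theorem~\ref{thm:point} with
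\[
\bM^*=-\int_S\nabla u^*\otimes\nabla u^*\dd\PP_c .
\]
Thus the tail average that appears for CVaR is replaced by the average over the level set. For the nonconvex cost $g_\alpha=g_\beta=(u^2-1)^2$, case (ii) applies to the full field, and Theorem~\ref{thm:compact} applies to each truncation.
\end{example}

\begin{example}\label{ex:sharp}
Let $|\Omega|=1$, $\varrho=0$ and $\vf=0$. Let $\PP$ be the standard normal law on $S=\R$, and let $1-\gamma=\PP(s\le1)$. For a function $X$ chosen below and a small $\varepsilon>0$, take $g_\alpha=X(s)+\varepsilon(s-\frac12)$ and $g_\beta=X(s)-\varepsilon(s-\frac12)$. Then
\[
\cJ(a)(s)=X(s)+\tau(2s-1),\qquad\tau=\varepsilon\Bigl(\int_\Omega\theta\dd\mx-\frac12\Bigr).
\]
Let $\theta^*\equiv\frac12$. Since $\bM=0$ and the variations $\delta\theta=\pm\frac12$ both occur in $\cD$, a measure $\pi$ is a multiplier exactly when $\int(2s-1)\dd\pi=0$.

Both choices below satisfy $\{X\le0\}=(-\infty,1]$, so $c=\varg[X]=0$. We check that $\PP(\cJ(a)\le0)<1-\gamma$ for small $\tau\ne0$. For small $\varepsilon$, this makes $a^*$ a global solution of \eqref{eq:P} with $\cR=\varg$, and of \eqref{eq:Pc}. If $\tau>0$, then $\cJ(a)>0$ on a neighbourhood of $[1,\infty)$, which suffices. Now let $\tau=-t<0$.
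\begin{enumerate}[label=(\alph*)]
\item Take $X(s)=s^2(s-1)$. Then $\cJ(a)>0$ on $[1+2t,\infty)$ and on $[-\sqrt t/2,0]$. So the set $\{\cJ(a)\le0\}$ gains probability $O(t)$ and loses at least a constant times $\sqrt t$. Here $\Sigma=\{0,1\}$, and the only probability multiplier on $\Sigma$ is $\frac12(\delta_0+\delta_1)$. The conditional laws converge to $\delta_0$, while the normalized surface measure of the regular part is $\delta_1$. Hence both terms in \eqref{eq:split} are needed, and degree two cannot be replaced by three in Theorem~\ref{thm:gauss}(i).
\item Take $X(s)=(s-1)\exp(-e^{-s})$. Then $\cJ(a)>0$ for $s\ge1+3t$ and for $s\le-\log\log(1/t)$. The probability of the latter set, divided by $t$, tends to infinity. Here $\Sigma=\{1\}$, and no nonzero measure on $\Sigma$ is a multiplier, although $X$ is analytic and $X'(1)\neq0$. So the compactness of $S_0$ in Theorem~\ref{thm:compact} cannot be replaced by that of $\Sigma$.
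\end{enumerate}
\end{example}

\section{Conclusion}\label{sec:concl}

We have shown that the stationarity conditions of risk-averse two-phase design do not depend on convexity of the risk measure. For the value-at-risk and for probability maximization, the weight on the scenarios becomes a probability measure on a level set of the cost. It is the conditional law for the Gaussian models of Theorem~\ref{thm:gauss}, while in general it can have an additional part on critical scenarios. We have not treated chance constraints imposed pointwise in $\Omega$, which are also mentioned in \cite{AKV}, or the convergence of the resulting optimality criteria method.

\end{document}
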